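# How Many Representative Gradients Does Constrained Bilevel Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When $k$ lower-level constraints are active with zero multiplier, the gradient approximation method of Xu and Zhu forms $2^k$ representative gradients and takes the shortest vector in their convex hull. We ask how much of this enumeration is necessary. Approximating the length of that vector is NP-hard, even for nondegenerate and almost perfectly conditioned problems. The cost of finding a descent direction, however, is governed by the rank deficiency $\rho$ of the linearized KKT system. A family of subsets detects descent on every instance of deficiency $\rho$ exactly when it is a covering array of strength $\rho+1$, so $O((\rho+1)2^\rho\log 2k)$ subsets suffice. At a point without descent directions, a certificate needs to branch on only $O(\rho^22^\rho)$ constraints, whatever $k$ is, and $2^\rho-1$ can be necessary. We also give a descent algorithm based on covering arrays, with a convergence rate.

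## 1 Introduction

We study the bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y}\{g(x,y):p(x,y)\le0,\ q(x,y)=0\},\tag{1}
$$

with a strongly convex lower level and $m$ inequality constraints. The function $\Phi$ can have a kink wherever a constraint is *non-strictly active*, that is, active with zero multiplier.

Xu and Zhu (2023) treat $k$ such constraints by computing one *representative gradient* for each of their $2^k$ subsets. The search direction comes from the shortest vector in the convex hull of these gradients. This avoids sampling, but the cost is exponential in $k$. The same subsets appear as the *branches* of a mathematical program with complementarity constraints (MPCC). We ask whether the shortest vector can be computed without enumeration, and how many subsets a descent method needs.

**Contributions.** The answers depend on the *defect* $\rho$, a rank deficiency that can be computed by Gaussian elimination.

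(i) At defect zero, it is NP-hard to approximate the length of the shortest vector within a constant. At defect one, that vector can vanish at a non-stationary point.

(ii) Suppose each representative gradient is tested on the cone where it is valid. We characterize the families of subsets that always detect descent and determine the optimal number of tests. It follows that B-stationarity is decidable in time $2^{\rho+o(\rho)}$ times a polynomial.

(iii) At a B-stationary point, complementarity can be dropped for all but $e\rho^22^{\rho-1}$ constraints. This is tight up to a factor $O(\rho^2)$.

(iv) We give a descent algorithm that solves $O((\rho+1)2^\rho\log 2m)$ convex programs per trial step. Its limit points of defect at most $\rho$ are B-stationary.

The upper bounds in (ii) and (iii) also hold for general MPCCs.

**Related Works.** Defect zero is the MPCC linear independence condition (MPCC-LICQ) for the KKT reformulation of (1). Under it, B-stationarity is equivalent to strong stationarity (Scheel and Scholtes 2000). The case $\rho=0$ of (ii) and (iii) is this classical fact. Pairs of complementary branches also underlie Q-stationarity (Benko and Gfrerer 2018).

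Without MPCC-LICQ, Pang and Fukushima (1999) and Wang and Biegler (2026) reduce the combinatorial test under extra conditions or by inspecting multipliers. Nurkanović and Leyffer (2025) solve a mixed-integer program. Hu et al. (2026) sample branches uniformly and use the success probability $2^{-m}$, which our result improves to $2^{-\rho-1}$. We know of no earlier fixed-parameter bound in $\rho$ for this test, and no earlier bound in $\rho$ alone on the amount of branching.

Tian and So (2025) prove that testing Clarke stationarity of piecewise affine functions is NP-hard, and Ye (2026) proves W[1]-hardness in the dimension. Our hardness result holds under MPCC-LICQ, where testing for descent is easy. The polytope in its proof is a linear image of one studied by Wei et al. (2024).

Our use of universal families follows color-coding (Alon, Yuster, and Zwick 1995; Naor, Schulman, and Srinivasan 1995). The algorithm borrows $\epsilon$-active sets from Fukushima and Tseng (2002) and radius resetting from Kirches et al. (2022).

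**Notations.** Norms are Euclidean or spectral, and $[m]=\{1,\dots,m\}$. We write $\Phi'(x;h)$ for the directional derivative, $\bar\partial\Phi$ for the Clarke subdifferential, and $d(0,\cdot)$ for the distance from the origin.

## 2 Problem Statement

The assumptions of Xu and Zhu are in force throughout.

**Assumption 1.** The functions $f,g,p,q$ are $C^2$.

**Assumption 2.** In the variable $y$, $g$ is $\mu$-strongly convex, each $p_j$ is convex, and $q$ is affine.

**Assumption 3.** For every $x$, the solution $y^*(x)$ exists, and the $y$-gradients of the active constraints are linearly independent there (LICQ).

Let $\mathcal L=g+\lambda^\top p+\nu^\top q$, let $s=-p$ be the slack, and put

$$z=(x,y,\nu,\lambda,s),\qquad F(z)=(\nabla_y\mathcal L,\ p+s,\ q).$$

The KKT point $z(x)$ is unique, locally Lipschitz and directionally differentiable (Xu and Zhu 2023, Theorem 1). We regard $f$ as a function of $z$. Define

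$$J^+=\{j:\lambda_j(x)>0\},\qquad J^0=\{j:\lambda_j(x)=s_j(x)=0\},\qquad k=|J^0|.$$

The *free coordinates* are $x,y,\nu$ and the positive entries of $\lambda(x)$ and $s(x)$.

**Definition 1.** Let $E(x)$ consist of the columns of $F'(z(x))$ that belong to the free coordinates. The *defect* $\rho(x)$ is the number of rows of $E(x)$ minus its rank.

For $S\subseteq J^0$ and $h\in\mathbb R^{d_x}$, Assumptions 2 and 3 give a unique solution $d=d^S(h)$ of

$$F'(z(x))d=0,\qquad d_x=h,\qquad d_{s_j}=0\ \ (j\in J^+\cup S),\qquad d_{\lambda_j}=0\ \ (j\notin J^+\cup S).$$

**Definition 2.** The *representative gradient* $g^S$ is given by $\langle g^S,h\rangle=\langle\nabla f(z(x)),d^S(h)\rangle$. Its *cone* is

$$\mathcal C_S=\{h:\ d^S_{\lambda_j}(h)\ge0\ \ (j\in S),\quad d^S_{s_j}(h)\ge0\ \ (j\in J^0\setminus S)\}.$$

We say that $S$ *detects descent* if $\langle g^S,h\rangle<0$ for some $h\in\mathcal C_S$. One linear program decides this.

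The set $G(x)=\{g^S:S\subseteq J^0\}$ is the set $G(x,\epsilon)$ of Xu and Zhu when their index set $I^\epsilon$ equals $J^0$. The cones cover $\mathbb R^{d_x}$, and

$$\Phi'(x;h)=\langle g^S,h\rangle\quad\text{for }h\in\mathcal C_S.\tag{2}$$

These facts are classical and also follow from Lemma 1 below. A point is *B-stationary* if $\Phi'(x;h)\ge0$ for all $h$, or equivalently if no $S$ detects descent. Every such point is Clarke stationary.

All our examples have the lower level

$$y^*(x)=\arg\min_{y\ge0}\ \tfrac12y^\top Qy-y^\top Bx,\qquad Q=Q^\top\succ0.\tag{3}$$

It satisfies the assumptions, with $F=(Qy-Bx-\lambda,\ s-y)$. At $x=0$ we have $J^0=[m]$ and $\rho=m-\operatorname{rank}B$.

## 3 The Convex Hull of the Representative Gradients

Under a full-rank condition, the representative gradients generate the Clarke subdifferential (see Dempe 2002). Even then, their convex hull is hard to use.

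**Theorem 1.** *Consider (3) with $B=I$ and $f=a^\top x+c^\top y$, so that $\rho(0)=0$.*

*(i) We have $\bar\partial\Phi(0)=\operatorname{conv}G(0)$.*

*(ii) For every $\kappa>0$ there is $\delta>0$ such that it is NP-hard to distinguish*

$$0\in\operatorname{conv}G(0)\qquad\text{from}\qquad d(0,\operatorname{conv}G(0))\ge\delta$$

*on rational instances with $\|Q-I\|\le\kappa$ and $\|a\|,\|c\|\le1$.*

Unless P = NP, line 9 of Xu and Zhu's Algorithm 1 therefore has no polynomial-time implementation, even to a fixed small accuracy. At positive defect the hull can also be too large. The next example adapts an identity familiar from automatic differentiation (Kakade and Lee 2018).

**Example 1.** In (3), take $Q=I_2$, $B=(1,-1)^\top$ and $f=y_1-y_2+x^2/2$. Then $y^*=(\max(x,0),\max(-x,0))$ and $\Phi(x)=x+x^2/2$. The origin has defect one, with the following gradients and cones.

| $S$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
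|---|---|---|---|---|
| $g^S$ | $2$ | $1$ | $1$ | $0$ |
| $\mathcal C_S$ | $\{0\}$ | $(-\infty,0]$ | $[0,\infty)$ | $\{0\}$ |

Started at $0$, the gradient approximation method computes the direction $0$ for every radius and never moves, although $\Phi'(0)=1$. Thus Theorem 3(iv) of Xu and Zhu needs an additional hypothesis. The misleading gradient is valid only on the cone $\{0\}$, which suggests keeping the cones.

## 4 The Covering Method

We first determine which subsets must be tested (Section 4.1) and how many constraints need branching (Section 4.2). We then give the algorithm (Section 4.3).

### 4.1 Subsets That Detect Descent

**Definition 3.** A family $\mathcal F$ of subsets of $[k]$ is *$t$-universal* if, whenever $A\subseteq T\subseteq[k]$ and $|T|\le t$, some $S\in\mathcal F$ satisfies $S\cap T=A$. Let $N(k,t)$ be the least size of such a family.

These families are the binary covering arrays of strength $t$. Clearly $N(k,1)=2$. For $2\le t\le k$,

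$$2^{t-2}\log_2(k-t+2)\ \le\ N(k,t)\ \le\ \lceil t\,2^t\ln 2k\rceil.$$

The upper bound is a union bound over random subsets. For the lower bound, the members with any given trace on $t-2$ elements must separate the remaining elements.

**Theorem 2.** *Fix $0\le\rho<k$, and consider points with $J^0=[k]$ and defect at most $\rho$.*

*(i) If such a point is not B-stationary, there are $A\subseteq T\subseteq[k]$ with $|T|\le\rho+1$ such that every $S$ with $S\cap T=A$ detects descent.*

*(ii) A family contains a subset that detects descent at every such non-B-stationary point, in every instance, if and only if it is $(\rho+1)$-universal.*

*(iii) Suppose a procedure knows only $k$ and $\rho$, and adaptively asks whether chosen subsets detect descent. Deciding B-stationarity takes exactly $N(k,\rho+1)$ questions in the worst case if the procedure is deterministic. It takes $\Theta(2^\rho)$ questions if the procedure is randomized with error at most $1/3$.*

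**Example 2.** The number $N(k,2)$ is the least $n$ with $\binom{n-1}{\lceil n/2\rceil}\ge k$ (Katona 1973; Kleitman and Spencer 1973). With $1000$ non-strictly active constraints and defect one, $14$ linear programs decide B-stationarity, in place of $2^{1000}$. This holds even when the linear dependence involves every constraint.

Naor, Schulman, and Srinivasan (1995) construct $t$-universal families of size $2^tt^{O(\log t)}\log k$ in time $2^tt^{O(\log t)}\operatorname{poly}(k)$. Hence, given rational $z(x)$, $F'(z(x))$ and $\nabla f(z(x))$, one can find a descent direction or establish B-stationarity deterministically, in time $2^{\rho+o(\rho)}$ times a polynomial in the input size.

### 4.2 Constraints That Need Branching

Call $\pi$ a *multiplier* if $\nabla f(z(x))+F'(z(x))^\top\pi$ vanishes on the free coordinates. By Definition 1, the set $\Pi$ of multipliers is either empty or an affine space of dimension $\rho(x)$.

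For $j\in J^0$, let $\alpha_j^1(\pi)$ and $\alpha_j^0(\pi)$ be the entries of that vector at $\lambda_j$ and $s_j$, respectively. Put

$$H_j^b=\{\pi\in\Pi:\alpha_j^b(\pi)\ge0\},\qquad \Pi_S=\Pi\cap\bigcap_{j\in S}H_j^1\cap\bigcap_{j\in J^0\setminus S}H_j^0.$$

By Farkas' lemma,

$$S\text{ detects descent}\iff\Pi_S=\emptyset.\tag{4}$$

**Definition 4.** A set $T\subseteq J^0$ is a *branching set* if, for every $b\in\{0,1\}^T$, some multiplier lies in $H_j^{b_j}$ for all $j\in T$ and in $H_j^0\cap H_j^1$ for all $j\in J^0\setminus T$.

Equivalently, the linearized problem has no descent direction even after the complementarity conditions of $J^0\setminus T$ are relaxed to nonnegativity. B-stationarity says that $J^0$ is a branching set. Strong stationarity says that $\emptyset$ is one.

**Theorem 3.**

*(i) At a B-stationary point of defect $\rho$, every inclusion-minimal branching set has at most $e\rho^22^{\rho-1}$ elements. Moreover, some set of at most $(1+e\rho^22^\rho)^\rho$ multipliers meets all $2^k$ sets $\Pi_S$.*

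*(ii) For every $\rho\ge1$, some instance of (3) has a B-stationary point of defect $\rho$ whose only branching set has $2^\rho-1$ elements. At that point, meeting all the sets $\Pi_S$ requires $2^\rho$ multipliers.*

**Remark 1.** The proofs of Theorems 2(i) and 3(i) use only (4) and the fact that $\Pi$ is convex of dimension at most $\rho$. They therefore apply to linearized B-stationarity of any MPCC. There, $\Pi$ is the set of weak-stationarity multipliers, and $\rho$ is the number of active constraint gradients minus their rank.

### 4.3 The Covering Algorithm

Iterates usually lie near a kink and not on it, so Theorem 2 does not apply to them directly. We work with the linearization

$$Z(x)=\{z':F'(z(x))(z'-z(x))=0,\ \ \lambda',s'\ge0,\ \ \lambda'^\top s'=0\},$$

$$\psi_x(z')=\langle\nabla f(z(x)),z'-z(x)\rangle.$$

Let $I_\epsilon(x)=\{j:\lambda_j(x)+s_j(x)\le\epsilon\}$. Given $S\subseteq[m]$, put $A=\{j:\lambda_j(x)>\epsilon\}\cup(S\cap I_\epsilon(x))$ and consider

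$$\min\big\{\psi_x(z'):\ z'\in Z(x),\ \ s'_j=0\ (j\in A),\ \ \lambda'_j=0\ (j\notin A),\ \ \|z'-z(x)\|\le\Lambda\epsilon\big\}.\tag{5}$$

This program minimizes a linear function over the intersection of a polyhedron and a ball.

> **Algorithm 1: Covering Method**
>
> **Require:** $x^0$; a $(\rho+1)$-universal family $\mathcal F$ on $[m]$; $\Lambda\ge1$; $\beta>0$; $\gamma\in(0,1)$; $\epsilon_{\rm opt}\in[0,1)$.
>
> For $i=0,1,\dots$:
> 1. Compute $z(x^i)$ and set $\epsilon=1$.
> 2. Solve (5) at $x^i$ for each $S\in\mathcal F$. If any program is feasible, let $z'$ be a solution of least value, with $x$-component $x'$.
> 3. If $z'$ exists and $\Phi(x')\le\Phi(x^i)-\beta\epsilon^2$, set $x^{i+1}=x'$ and start the next iteration.
> 4. If $\epsilon\le\epsilon_{\rm opt}$, output $x^i$ and stop. Otherwise replace $\epsilon$ by $\gamma\epsilon$ and return to step 2.

Each trial radius costs $|\mathcal F|$ convex programs and one lower-level solve. If an iteration never ends, we regard the sequence as constant from then on.

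**Theorem 4.** *Suppose $\Delta=\Phi(x^0)-\inf\Phi$ is finite.*

*(i) If $\epsilon_{\rm opt}=0$, every limit point of defect at most $\rho$ is B-stationary.*

*(ii) If $\epsilon_{\rm opt}>0$, the algorithm stops within $1+\Delta/(\beta\gamma^2\epsilon_{\rm opt}^2)$ iterations. Each iteration tries at most $2+\log_{1/\gamma}(1/\epsilon_{\rm opt})$ radii.*

*(iii) Suppose also that the second derivatives of $g,p,q$ are locally Lipschitz, and that $X=\{\Phi\le\Phi(x^0)\}$ is compact with defect at most $\rho$ throughout. Let $\ell,L,r_0,\sigma,\tau$ be the constants of $X$ from Appendix A.4, and assume*

$$\Lambda\ge\Lambda_0:=1+4m(1+\ell/\sigma),\qquad 0<\Lambda\epsilon_{\rm opt}\le\min(r_0,\tau).$$

*Then the output lies within $\epsilon_{\rm opt}$ of a point $\hat x$ with*

$$\Phi'(\hat x;h)\ge-\ell(\beta+L+L\Lambda^2)\,\epsilon_{\rm opt}\|h\|\quad\text{for all }h.$$

Here $\ell$ and $L$ are Lipschitz constants, $\sigma$ is a singular value bound, and $r_0$ and $\tau$ are the scales on which these bounds hold. Part (i) requires no knowledge of any of them.

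## 5 Conclusion

The convex hull of the representative gradients is intractable even where it is exact. When each gradient is kept with its cone, the exponential cost depends only on the defect. The lower bounds of Theorems 2 and 3 concern cone tests and multiplier certificates, and do not cover arbitrary algorithms. Closing the gaps between the two parts of Theorem 3 remains open, and we have not tested the algorithm numerically.

# Supplementary Materials

## A Proof and Analysis

### A.1 Proof of Theorem 1

**(i)** The function $\Phi$ is positively homogeneous, so $\Phi=\Phi'(0;\cdot)$. Put $T=[m]\setminus S$. The cone $\mathcal C_S$ is generated by the columns $Q_j$ for $j\in T$ and the vectors $-e_j$ for $j\in S$. Their determinant is $\pm\det Q_{TT}\ne0$, so every cone has interior points. Now (2) gives (i).

We also record that $g^S=a+w_T$, where $w_T$ is the unique vector supported on $T$ with $(Qw_T)_T=c_T$.

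**(ii)** We use the following theorem of Feige et al. (2002). For some $\theta_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\theta_0$ fraction of the edges monochromatic.

Given such a graph $\Gamma_0$, let $\Gamma$ be its Cartesian product with a triangle. Then $\Gamma$ is 7-regular. Let $n$ be its number of vertices.

- In the first case $\Gamma$ is 3-colorable: add the triangle coordinate to the color modulo 3.
- An independent set of $\Gamma$ of size $n/3-u$ properly colors all but $u$ vertices of $\Gamma_0$. Any extension of this coloring has at most $5u$ monochromatic edges, out of $5n/6$. So in the second case, independent sets of $\Gamma$ have size at most $(1/3-\theta)n$, where $\theta=\theta_0/6$.

*Construction.* Write vectors as $(\xi,\chi)$, with one coordinate $\xi_i$ for each vertex and one coordinate $\chi_{ij}$ for each of the $7n$ ordered adjacent pairs. Let $(D\xi)_{ij}=\xi_i-\xi_j$, so that $\|D\|^2\le28$. Fix a rational $\eta\in(0,1/10]$ with $6\eta\le\kappa$ and $1000\eta^2\le\theta/2$. Set

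$$Q=\begin{pmatrix}I&-\eta D^\top\\-\eta D&I\end{pmatrix},\qquad c=\big((1-7\eta^2)\mathbf 1,\ 0\big),\qquad a=-\tfrac13(\mathbf 1,\ \eta\mathbf 1).$$

Then $\|Q-I\|\le6\eta<1$. The vector $w_T=(\xi,\chi)$ vanishes outside $T$, and its coordinates in $T$ satisfy

$$\xi_i=1-7\eta^2+\eta\sum_{j\sim i}(\chi_{ij}-\chi_{ji}),\qquad \chi_{ij}=\eta(\xi_i-\xi_j).\tag{6}$$

*First case.* For a color class $A$, let $T$ consist of $A$ and all pairs $(i,j)$ with $i\in A$. Since $A$ is independent, the solution of (6) is $\xi_i=1_{i\in A}$ and $\chi_{ij}=\eta1_{i\in A}$. The average over the three color classes is $-a$. Hence $0\in\operatorname{conv}G(0)$.

*Second case.* Take any $T$, and let $A$ be the set of vertices in $T$. By (6), $\|\xi\|_\infty\le1+28\eta^2\|\xi\|_\infty$, so $\|\xi\|_\infty\le3/2$. Using (6) again gives

$$|\xi_i-1_{i\in A}|\le50\eta^2,\qquad \chi_{ij}/\eta\le1_{i\in A,\,j\notin A}+100\eta^2.$$

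Define $\phi(\xi,\chi)=\eta^{-1}\sum\chi_{ij}-6\sum\xi_i$, and let $e(A)$ count the edges inside $A$. There are $7|A|-2e(A)$ ordered pairs leaving $A$, so

$$\phi(w_T)\le|A|-2e(A)+1000\eta^2n\le(1/3-\theta/2)n.$$

The last step uses that $A$ contains an independent set of size at least $|A|-e(A)$.

Since $\phi(a)=-n/3$, we get $\phi\le-\theta n/2$ on $\operatorname{conv}G(0)$. Also $\|\phi\|\le3\sqrt n/\eta$. Therefore $d(0,\operatorname{conv}G(0))\ge\theta\eta\sqrt n/6$.

Finally, divide $a$ and $c$ by $\lceil\sqrt n\rceil$. Their norms become at most $1$, and (ii) holds with $\delta=\theta\eta/12$. ∎

### A.2 Proof of Theorem 2

**(i)** If $\Pi=\emptyset$, every subset detects descent by (4), and we take $T=\emptyset$. Otherwise choose $S_0$ with $\Pi_{S_0}=\emptyset$. The $k$ convex sets defining $\Pi_{S_0}$ lie in an affine space of dimension at most $\rho$. By Helly's theorem, at most $\rho+1$ of them already have empty intersection. Let $T$ index these sets, and put $A=S_0\cap T$. Then $\Pi_S=\emptyset$ whenever $S\cap T=A$.

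**(ii)** Sufficiency follows from (i). For necessity, fix $A\subseteq T\subseteq[k]$ with $|T|=\rho+1$. In (3), take $x=(x_0,\dots,x_k)$, $Q=I$, $f=-x_0$, and

$$(Bx)_j=\begin{cases}-x_0,&j\in A,\\ x_0,&j\in T\setminus A,\\ x_j,&j\notin T.\end{cases}$$

The rank of $B$ is $k-\rho$, so the origin has defect $\rho$. The cone $\mathcal C_S$ is given by $(Bh)_j\le0$ on $S$ and $(Bh)_j\ge0$ off $S$. It contains a vector with $h_0>0$ exactly when $S\cap T=A$. So the family must realize every such trace.

**(iii)** By (i), a universal family suffices. Also, $2^{\rho+2}$ independent uniform subsets miss an existing descent direction with probability at most $e^{-2}$.

For the lower bounds, run the procedure on an instance from (ii) with $f$ replaced by $0$. The origin is then B-stationary and every answer is negative. If the subsets asked by a deterministic procedure miss some trace $(T,A)$, it receives the same answers on the corresponding non-stationary instance, and it errs on one of the two.

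For a randomized procedure with $n$ questions, fix $T$ and choose $A\subseteq T$ uniformly. The two runs differ with probability at most $n2^{-\rho-1}$. Error at most $1/3$ forces this probability to be at least $1/3$. ∎

### A.3 Proof of Theorem 3

We use a standard fact.

$(*)$ *Let $u_j$, $j\in W$, be affine functions on a space of dimension $\rho$. Suppose that for every $A\subseteq W$ there is a point $\pi_A$ with $\{j:u_j(\pi_A)\ge0\}=A$. Then $|W|\le\rho$.*

Indeed, if $|W|>\rho$, some nontrivial combination $\sum c_ju_j$ is constant. But for $A=\{j:c_j>0\}$, it is strictly larger at $\pi_A$ than at $\pi_{W\setminus A}$.

**(i)** Let $T$ be a minimal branching set, and put

$$K=\Pi\cap\bigcap_{j\in J^0\setminus T}(H_j^0\cap H_j^1).$$

If $T$ is empty, a single multiplier in $K$ proves both claims. Assume that it is not.

*Step 1: each index has a short witness.* Let $j\in T$. By minimality there is $b\in\{0,1\}^{T\setminus\{j\}}$ such that the sets

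$$K\cap H_j^0,\qquad K\cap H_j^1,\qquad K\cap H_i^{b_i}\quad(i\in T\setminus\{j\})$$

have empty intersection. By Helly's theorem, so do at most $\rho+1$ of them. This subfamily contains both of the first two sets, because $T$ is a branching set. Hence $\rho\ge1$, and there are $R_j\subseteq T\setminus\{j\}$ and bits $b^j_i$ with

$$|R_j|\le\rho-1,\qquad K\cap H_j^0\cap H_j^1\cap\bigcap_{i\in R_j}H_i^{b^j_i}=\emptyset.\tag{7}$$

*Step 2: few witnesses are compatible.* Give each $i\in T$ a label $b_i\in\{0,1,\star\}$. Let $W$ consist of those $j$ with $b_j=\star$ and $b_i=b_i^j$ for all $i\in R_j$. We claim that $|W|\le\rho$.

Given $A\subseteq W$, replace the stars on $A$ by $1$ and all other stars by $0$. Since $T$ is a branching set, some $\pi_A\in K$ satisfies this assignment. For $j\in A$ we have $\alpha_j^1(\pi_A)\ge0$. For $j\in W\setminus A$ we have $\pi_A\in H_j^0$, so (7) gives $\alpha_j^1(\pi_A)<0$. The claim follows from $(*)$.

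*Step 3: averaging.* Choose the labels independently, taking $\star$ with probability $1/\rho$ and a uniform bit otherwise. With the convention $0^0=1$,

$$\rho\ \ge\ \mathbb E|W|\ \ge\ \frac{|T|}{\rho}\Big(\frac{1-1/\rho}{2}\Big)^{\rho-1}\ \ge\ \frac{|T|}{e\rho\,2^{\rho-1}}.$$

This is the bound on $|T|$.

*Step 4: multipliers.* Classify the points of $K$ by which of the $2|T|$ functions $\alpha_j^b$, $j\in T$, are nonnegative. By $(*)$ and the Sauer–Shelah lemma, there are at most $(1+2|T|)^\rho$ classes. Every set $\Pi_S\cap K$ is a nonempty union of classes, so one multiplier from each class suffices.

**(ii)** Index the $m=2^\rho-1$ constraints by the strings $v\in\{\pm1\}^{l-1}$ with $1\le l\le\rho$. These are the internal nodes of a binary tree. We construct an instance whose multipliers are parametrized by $\xi\in\mathbb R^\rho$, with

$$\alpha_v^b(\xi)=2^{-l}\Big[(2b-1)\xi_l-1+\sum_{i<l}(1-v_i\xi_i)\Big].\tag{8}$$

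*Realization.* Write (8) as $\alpha^b=u^b+V_b^\top\xi$. After padding $v$ with zeros, column $v$ of $V_b$ is $2^{-l}((2b-1)e_l-v)$. Summing over the strings of each length gives

$$-V_0V_1^\top=\sum_{l=1}^\rho2^{-l-1}\Big(e_le_l^\top-\sum_{i<l}e_ie_i^\top\Big)=2^{-\rho-1}I.\tag{9}$$

In particular, $V_1$ has rank $\rho$. Let $B$ be the orthogonal projector onto $\ker V_1$, and set

$$Q=2^{\rho+1}V_0^\top V_0+B,\qquad f=\langle u^0,y\rangle+\langle u^1,Qy-Bx\rangle.$$

If $y^\top Qy=0$, then $y\in\operatorname{range}V_1^\top$ and $V_0y=0$, so $y=0$ by (9). Thus $Q\succ0$. The origin has defect $\rho$, and (9) gives $V_1Q=-V_0$.

A vector $\pi=(\pi',\pi'')$ is a multiplier exactly when

$$B(u^1+\pi')=0,\qquad\pi''=u^0+Q(u^1+\pi').$$

In that case $\alpha^1=-\pi'$ and $\alpha^0=\pi''$. Writing $u^1+\pi'=-V_1^\top\xi$ yields (8).

*Stationarity.* An assignment $b$ of bits to the nodes selects a leaf $w\in\{\pm1\}^\rho$ by $w_l=2b_{(w_1,\dots,w_{l-1})}-1$. At $\xi=w$, the selected function (8) vanishes at each node on the path to $w$. At every other node the sum in (8) is at least $2$, so both functions are nonnegative. Hence every $\Pi_S$ is nonempty.

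*Lower bounds.* Put $d_i=1-w_i\xi_i$. The inequalities along the path read $d_l\le\sum_{i<l}d_i$. By induction, the first $l$ of them force $d_1,\dots,d_l\le0$. Thus assignments that select different leaves have disjoint sets $\Pi_S$, and $2^\rho$ multipliers are needed.

Suppose a branching set omits a node $v$ of length $l-1$. Choose an assignment whose path passes through $v$. The multiplier from Definition 4 satisfies the path inequalities at all ancestors of $v$, and both inequalities at $v$. But

$$\alpha_v^0+\alpha_v^1=2^{1-l}\Big(\sum_{i<l}d_i-1\Big)<0,$$

which is a contradiction. ∎

### A.4 Proof of Theorem 4

We use the following theorem of Robinson (1980). Consider a nonlinear program whose data are $C^2$ jointly in the variable and a finite-dimensional parameter. Suppose that, at a reference parameter, a KKT point satisfies LICQ and has a positive definite Lagrangian Hessian. Then for all nearby parameters, a fixed neighborhood of that primal-dual point contains exactly one KKT point, and it depends Lipschitz continuously on the parameter.

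**Lemma 1.** *Let $X$ be compact. There are $\ell\ge1$, $r_0>0$ and a function $\omega$ with $\omega(r)\to0$ as $r\to0$, such that the following hold for $x\in X$ and $0<r\le r_0$.*

*(a) We have $\|F'(z(x))\|\le\ell$. If $\|h\|\le r/\ell$, some $z'\in Z(x)$ has $x'=x+h$ and $\|z'-z(x)\|\le r$.*

*(b) If $z'\in Z(x)$ and $\|z'-z(x)\|\le r$, then $|\Phi(x')-\Phi(x)-\psi_x(z')|\le\omega(r)r$.*

*If the second derivatives of $g,p,q$ are locally Lipschitz, one can take $\omega(r)=Lr$.*

*Proof.* By compactness, it suffices to treat $x$ near a fixed point $\bar x$.

(a) The bound on $F'$ follows from continuity. For $x'=x+h$, the conditions defining $Z(x)$ are the KKT conditions, in $v=y'-y^*(x)$, of

$$\min_v\ \tfrac12v^\top\nabla_y^2\mathcal L\,v+v^\top(\nabla_yg+\nabla^2_{xy}\mathcal L\,h)$$

$$\text{s.t.}\quad p+\nabla_xp\,h+\nabla_yp\,v\le0,\qquad \nabla_xq\,h+\nabla_yq\,v=0.$$

Regard $h$ and all the coefficients as the parameter. The coefficients are continuous in $x$, and at $h=0$ the point $(0,\lambda(x),\nu(x))$ is a KKT point. Robinson's theorem gives $\|z'-z(x)\|\le\ell\|h\|$ for small $h$, uniformly in $x$ near $\bar x$.

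(b) Let $F(z')=(\zeta_1,\zeta_2,\zeta_3)$. The linearization of $F$ vanishes at $z'$, so $\|\zeta\|=o(r)$ uniformly. In the Lipschitz case, $\|\zeta\|=O(r^2)$. The point $z'$ is a KKT point of

$$\min_y\{g(x',y)-\zeta_1^\top y:\ p(x',y)\le\zeta_2,\ q(x',y)=\zeta_3\}.$$

Robinson's theorem with parameter $(x',\zeta)$ gives $\|y'-y^*(x')\|=O(\|\zeta\|)$. A Taylor expansion of $f$ finishes the proof. ∎

Near $z(x)$, the set $Z(x)$ coincides with $z(x)+\bigcup_Sd^S(\mathcal C_S)$. So (a) shows that the cones cover the space, and (b) gives (2).

Let $E_\tau(x)$ consist of the columns of $F'(z(x))$ for $x,y,\nu$ and for the entries of $\lambda(x),s(x)$ that exceed $\tau$. Call $x$ *$(\sigma,\tau)$-regular* if $E_\tau E_\tau^\top$ has at most $\rho$ eigenvalues below $\sigma^2$.

If $\rho(\bar x)\le\rho$, continuity gives $\sigma,\tau>0$ for which all points near $\bar x$ are regular. Decreasing $\sigma$ or $\tau$ preserves regularity. Hence a single pair $(\sigma,\tau)$ serves any compact set on which the defect is at most $\rho$.

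The next lemma extends Theorem 2(i) to points near a kink.

**Lemma 2.** *Let $x$ be $(\sigma,\tau)$-regular, with $\|F'(z(x))\|\le\ell$, and let $0<r\le\tau/\Lambda_0$. For each $z'\in Z(x)$ with $\|z'-z(x)\|\le r$, there is $\tilde z\in Z(x)$ such that:*

*(a) $\|\tilde z-z(x)\|\le\Lambda_0r$ and $\psi_x(\tilde z)\le\psi_x(z')$;*

*(b) $\tilde s_j=0$ if $\lambda_j(x)>r$, and $\tilde\lambda_j=0$ if $s_j(x)>r$;*

*(c) at most $\rho+1$ of the numbers $\tilde\lambda_j,\tilde s_j$ with $j\in I_r(x)$ are nonzero.*

*Proof.* The point $z'$ satisfies (b) by complementarity. Let $u'$ list the nonzero numbers among $\lambda'_j,s'_j$ with $j\in I_r(x)$. It has at most $m$ entries, each at most $2r$. Let $R$ consist of the corresponding columns of $F'(z(x))$. Since $r\le\tau$, these coordinates are disjoint from those of $E_\tau$.

Let $P$ project onto the eigenspaces of $E_\tau E_\tau^\top$ with eigenvalue at least $\sigma^2$. Then $\operatorname{rank}(I-P)\le\rho$. The singular value decomposition gives a matrix $E^\sharp$ with $E_\tau E^\sharp=P$ and $\|E^\sharp\|\le1/\sigma$. Consider the polytope

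$$\mathcal U=\{u\ge0:\ (I-P)R(u-u')=0,\ \ \mathbf 1^\top u\le\mathbf 1^\top u'\},$$

which contains $u'$.

For $u\in\mathcal U$, form $z[u]$ from $z'$ by replacing $u'$ with $u$ and subtracting $E^\sharp R(u-u')$ from the coordinates of $E_\tau$. Then

$$F'(z(x))(z[u]-z')=(I-P)R(u-u')=0.$$

Since $\|u-u'\|\le4mr$, we also have

$$\|z[u]-z(x)\|\le r+4mr(1+\ell/\sigma)=\Lambda_0r\le\tau.$$

So the entries of $\lambda(x),s(x)$ that exceed $\tau$ stay positive, and all zero entries of $\lambda',s'$ stay zero. Therefore $z[u]$ lies in $Z(x)$ and satisfies (b).

The affine function $u\mapsto\psi_x(z[u])$ attains its minimum over $\mathcal U$ at a vertex. Apart from $u\ge0$, the polytope is defined by at most $\rho$ independent equations and one inequality. That vertex therefore has at most $\rho+1$ nonzero entries, and it gives $\tilde z$. ∎

Suppose that $I_r(x)=I_\epsilon(x)$ and $\Lambda_0r\le\Lambda\epsilon\le\min(r_0,\tau)$. By (b), (c) and universality, $\tilde z$ is feasible in (5) for some $S\in\mathcal F$. Now apply Lemma 1(a), then Lemma 2, then Lemma 1(b) twice. The trial point $x'$ at radius $\epsilon$ exists and satisfies

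$$\Phi(x')\le\min_{\|h\|\le r/\ell}\Phi(x+h)+\omega(r)r+\omega(\Lambda\epsilon)\Lambda\epsilon.\tag{10}$$

**Proof of (i).** Let $\bar x$ be a limit point of defect at most $\rho$, and suppose $\Phi'(\bar x;h)<0$ for some unit vector $h$. Take the constants above on a compact neighborhood of $\bar x$ that consists of regular points.

Choose a power $\epsilon$ of $\gamma$ and put $r=\epsilon/\Lambda_0$. If $\epsilon$ is small enough, it is below every positive entry of $\lambda(\bar x),s(\bar x)$, it satisfies $\Lambda\epsilon\le\min(r_0,\tau)$, and

$$\Phi(\bar x+rh/\ell)+\omega(r)r+\omega(\Lambda\epsilon)\Lambda\epsilon<\Phi(\bar x)-\beta\epsilon^2.$$

Fix such an $\epsilon$. For all $x$ near $\bar x$, this inequality holds with $x$ in place of $\bar x$, and $I_r(x)=I_\epsilon(x)=J^0(\bar x)$. By (10), the radius $\epsilon$ is accepted if it is reached. So every iteration that starts near $\bar x$ ends, and it decreases $\Phi$ by at least $\beta\epsilon^2$. This happens infinitely often, which contradicts $\Delta<\infty$.

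**Proof of (ii).** Every trial radius exceeds $\gamma\epsilon_{\rm opt}$. This bounds the number of radii in an iteration. It also shows that each accepted step decreases $\Phi$ by at least $\beta\gamma^2\epsilon_{\rm opt}^2$.

**Proof of (iii).** Let $x$ be the output and let $\epsilon\le\epsilon_{\rm opt}$ be the last radius. Put $C=\ell(\beta+L+L\Lambda^2)$. This radius was rejected, so (10) with $r=\epsilon$ gives

$$\Phi(x+h)>\Phi(x)-C\epsilon^2/\ell\qquad\text{for }\|h\|\le\epsilon/\ell.$$

Hence $\Phi(x+h)+C\epsilon\|h\|$ is larger on the boundary of this ball than at $h=0$. It therefore has an interior minimizer $\hat h$ over the ball. The point $\hat x=x+\hat h$ satisfies $\|\hat x-x\|\le\epsilon_{\rm opt}$ and $\Phi'(\hat x;h)\ge-C\epsilon\|h\|$ for all $h$. ∎
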